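# Hardness of Closing the Gap between the Hybrid Bound and the Min-Entropy Upper Bound in Privacy Amplification

Claude

*Autonomous unpublished manuscript*

**Abstract**—The hybrid bound of Watanabe and Hayashi, like the bounds it interpolates, leaves a gap to the min-entropy upper bound on the key length. This paper asks whether any efficiently computable bound can close that gap when the source is given as a table and the function may depend on it. Unless P = NP, none can. In the one-shot setting, we identify the exact inapproximability threshold for flat sources, which is $\log\frac{1}{2\pi\varepsilon^2}+o(1)$ nats as the security parameter $\varepsilon$ tends to zero. Furthermore, the hardness survives in the i.i.d. setting. For flat sources and a rate slightly below the conditional entropy, it is NP-hard to decide whether the optimal security exponent nearly equals the exponential bound or exceeds a prescribed constant. Hence this exponent is NP-hard to approximate within any constant factor. Throughout, the alphabets are part of the input.

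## I. Introduction

In privacy amplification [1], Alice applies a function to her observation $X$ so that the output looks uniform to Eve, who holds $Z$. At a finite block length, one wants bounds on the key length that are both accurate and computable.

Watanabe and Hayashi [2] compared the min-entropy bound [3] with the exponential bound [4], and interpolated the two by a hybrid of the Rényi entropy and the inf-spectral entropy. Sharper evaluations have appeared since [5], [6], and Regula and Cheng [7] recently determined the performance of $4^*$-universal hashing up to a constant factor. All these lower bounds come from hashing. Even when Eve's posterior distributions are uniform, they lie about $2\log(1/\varepsilon)$ below the min-entropy upper bound.

This loss is known to be necessary for sufficiently random hash families [4], [7], and when the source is chosen after the extractor [8]. However, the key length in [2] is optimized over all functions for a known source, and specialized functions can do much better than hashing [4], [9]. One may therefore hope to continue the program of [2] by mixing in further computable quantities until the bounds meet. To our knowledge, it has not been asked whether this is possible.

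The first purpose of this paper is to show that it is impossible in the one-shot setting, unless P = NP. Fix any rational shape for Eve's posterior, and pad it with a large uniform factor. We give a reduction whose outputs have this shape and are of two kinds. In one, the unpadded part is as useful as if there were no side information. In the other, no function noticeably beats a random function at any key size (Theorem 1).

The second purpose is to show that long blocks do not help. For every $\tau\in(0,1)$, we construct sources with uniform posteriors and conditional entropy $H$ for which it is NP-hard to distinguish the following cases (Theorem 2).

- For every $n$, a key of length $n(H-\tau)$ can be extracted with security parameter $e^{-n/\tau}$.
- For every $n$ and every $e^{-n/\tau}\le\varepsilon\le 1/2$, the key length is at most $nH-(2-\tau)\log(1/\varepsilon)+O(1)$.

This is our main result, and it does not follow from one-shot hardness. A parity of independent variables is perfectly secret as soon as one of them is. Thus a function of $n$ letters only needs to succeed on a few letters, whereas the parallel repetition theorem concerns success on many. We remove this mismatch by a small amount of noise. When the underlying instance is satisfiable, a linear code absorbs the noise. When it is not, the noise limits the gain from a few letters, and parallel repetition excludes many letters.

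Our construction adapts Feige's reduction for coverage [10], in the partition form used in [11], [12]. The convex-order argument in Theorem 1 follows Barman, Fawzi and Fermé [13]. For uniform posteriors and a single key size, Theorem 1 is close to those results; what it adds is arbitrary weights and all key sizes at once. Related hardness results concern discrepancy [14], one-shot channel coding [15] and the privacy funnel [16]. None of them treats the optimum over product sources.

Section II collects definitions and known results, and Section III constructs the sources. Sections IV and V treat the one-shot and i.i.d. settings. Section VI evaluates the threshold numerically.

## II. Preliminaries

### A. Problem Formulation

Logarithms are natural, and $U_N$ is the uniform distribution on $N$ points. A source is a distribution $P=P_{XZ}$ on finite sets, given to an algorithm as a table of rational numbers. For $f:\mathcal X\to\mathcal S$ with $|\mathcal S|=M$ and $S=f(X)$, the security is measured by

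$$
d(f|P)=\frac12\sum_{s,z}\Big|P_{SZ}(s,z)-\frac{P_Z(z)}M\Big|
=1-\sum_s\mathbb E\min\Big\{P_{S|Z}(s|Z),\frac1M\Big\}. \tag{1}
$$

Let $\Delta(M|P)$ be the minimum of $d(f|P)$ over $f$, and let $\Delta_{\rm r}(M|P)$ be its mean for a uniformly random $f$. The key length and the security exponent are

$$
\ell(P,\varepsilon)=\sup\{\log M:\Delta(M|P)\le\varepsilon\},
$$

$$
E(R|P)=\liminf_{n\to\infty}-\frac1n\log\inf_{M\ge e^{nR}}\Delta(M|P^n).
$$

Our upper bounds on $E$ also hold with $\limsup$. A distribution $p$ on one set is regarded as a source with constant $Z$.

**Definition 1.** A source has *profile* $p$ if the nonzero values of every posterior $P_{X|Z}(\cdot|z)$ are a rearrangement of those of $p$. It is *flat* if it has a uniform profile.

### B. Known Bounds

Let $H_{1+\theta}(P|R_Z)$ and $H_{\rm s}^\varepsilon(P|R_Z)$ be the conditional Rényi entropy and inf-spectral entropy of [2]. The hybrid bound [2, Theorem 6] states that, for $0<\eta\le\varepsilon$,

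$$
\ell(P,\varepsilon)\ge\max_{0\le\theta\le1}\max_{R_Z}\big[\theta H_{1+\theta}(P|R_Z)+(1-\theta)H_{\rm s}^{\varepsilon-\eta}(P|R_Z)\big]+\log4\eta^2-1. \tag{2}
$$

It rests on the leftover hash lemma, which in particular gives

$$
\Delta_{\rm r}(M|P)\le\tfrac12\sqrt{Me^{-H_2(P|P_Z)}},\qquad e^{-H_2(P|P_Z)}=\sum_{x,z}\frac{P(x,z)^2}{P_Z(z)}. \tag{3}
$$

We write the min-entropy upper bound in terms of the distance:

$$
\Delta(M|P)\ge\sum_{x,z}\big(P(x,z)-P_Z(z)/M\big)_+. \tag{4}
$$

It holds because $u\mapsto(u-c)_+$ is superadditive on $u\ge0$, and an injective $f$ attains it. For a flat source with $H=H(X|Z)$, these bounds read

$$
nH-2\log\frac1\varepsilon+\log4-1\le\ell(P^n,\varepsilon)\le nH-\log(1-\varepsilon). \tag{5}
$$

The exponential bound is then $E(R|P)\ge(H-R)/2$ for $0<R<H$, while (4) puts no limit on the exponent.

### C. Coloring Game

We use a standard two-prover game; see [18, Section 2] for an exposition. By [11, Proposition 15], there is a constant $c_0\in(0,1/5]$ for which it is NP-hard to distinguish two kinds of 5-regular graphs $\Gamma$:

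- *Positive* graphs, which are 3-colorable.
- *Negative* graphs, in which every 3-coloring leaves at least a fraction $c_0$ of the edges monochromatic.

Fix $r\ge1$. Let $W$ be a uniform $r$-tuple of vertices. A *neighbor* of $w$ is an $r$-tuple $v$ of edges whose $i$th edge contains the $i$th vertex of $w$. There are $5^r$ neighbors, and $V$ denotes a uniform neighbor of $W$.

Order the endpoints of every edge. Let $\Sigma$ be the set of $r$-tuples of ordered pairs of distinct colors, so that $L_0:=|\Sigma|=6^r$. Let $\mathcal A$ be the set of $r$-tuples of colors. Reading $y\in\Sigma$ as a coloring of the edges in $v$, let $\pi_{vw}(y)\in\mathcal A$ be the colors that it gives to $w$.

One prover sees $V$ and answers $y$, and the other sees $W$ and answers $a$. They win if $\pi_{VW}(y)=a$. By Raz's theorem [17], there is an absolute constant $c>0$ such that, for every negative graph and every $r$, they win with probability at most

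$$\delta:=e^{-cr}.$$

**Lemma 1.**

(a) If $\Gamma$ is positive, there are a set $\mathcal C$, bijections $\gamma_v:\Sigma\to\mathcal C$ and maps $\alpha_w:\mathcal C\to\mathcal A$ such that $\pi_{vw}=\alpha_w\circ\gamma_v$ whenever $v$ is a neighbor of $w$.

(b) Let $\Gamma$ be negative. Let $(W_i,V_i,V_i')$, $i=1,\dots,j$, be i.i.d., with $V_i,V_i'$ independent uniform neighbors of $W_i$. Assign to each $\mathbf v$ a list $\mathcal L(\mathbf v)$ of at most $\Lambda$ elements of $\Sigma^j$, repetitions allowed. Then the expected number of pairs $(\mathbf y,\mathbf y')\in\mathcal L(\mathbf V)\times\mathcal L(\mathbf V')$ with $\pi_{V_iW_i}(y_i)=\pi_{V_i'W_i}(y_i')$ for all $i$ is at most $\Lambda^2\delta^j$.

*Proof:* See Appendix A.

## III. Construction of the Source

Fix the following constants: a positive rational distribution $q$ on $\{1,\dots,K\}$, a finite abelian group $G$, a map $h:\{1,\dots,K\}\to G$, a rational noise level $\zeta\in[0,1)$, and $r$ with $5^r\ge2K$.

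Eve observes

$$Z=(B,W,V_1,\dots,V_K,\Omega_1,\dots,\Omega_K).$$

Here $V_1,\dots,V_K$ are distinct neighbors of $W$, drawn uniformly without replacement. The bit $B$ and the functions $\Omega_k:\mathcal A\to G$ are independent of $(W,V_1,\dots,V_K)$, and are generated as follows.

- With probability $1-\zeta$, $B=0$ and $\Omega_k=\Omega+h(k)$ for a single uniform function $\Omega$.
- With probability $\zeta$, $B=1$ and the $\Omega_k$ are independent uniform functions.

Let $I\sim q$ and a uniform $Y\in\Sigma$ be independent of each other and of $Z$. Alice observes

$$X=(V_I,Y,T),\qquad T=\Omega_I\big(\pi_{V_IW}(Y)\big).$$

Since the $V_k$ are distinct, the source has profile $q\times U_{L_0}$. Its table can be written in time polynomial in the size of $\Gamma$.

Suppose that $\Gamma$ is positive, and put $C=\gamma_{V_I}(Y)$, which is a function of $X$. By Lemma 1(a),

$$
C\text{ is uniform and independent of }(Z,I),\qquad T=\Omega(\alpha_W(C))+h(I)\ \text{ if }B=0. \tag{6}
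$$

In other words, a coloring turns the mask on $h(I)$ into a shift that is fixed given $(Z,C)$.

## IV. One-Shot Hardness

We first record a comparison with Bernoulli variables.

**Lemma 2.** Let $0<a\le1$ and $g(u)=\min\{1,u/a\}$. For $\lambda\ge0$, let $\Psi(\lambda)=\mathbb E\,g(\sum_kq_kb_k)$, where the $b_k$ are independent Bernoulli variables with mean $\min\{\lambda,1\}$. Then $\Psi$ is concave. Moreover,

$$\mathbb E\,g\Big(\sum_kq_kN_k\Big)\le\Psi(\lambda)$$

for independent nonnegative integer-valued $N_k$ with mean $\lambda$.

*Proof:* See Appendix B.

**Theorem 1.** Let $p$ be a finite distribution with positive rational entries, and let $0<\tau<1$. There are arbitrarily large integers $L$ that admit a polynomial-time map from 5-regular graphs $\Gamma$ to sources $P$ with profile $p\times U_L$, with the following properties.

(a) If $\Gamma$ is positive, then $\Delta(L\mu|P)\le\Delta(\mu|p)$ for every integer $\mu\ge1$.

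(b) If $\Gamma$ is negative, then $\Delta(M|P)\ge\Delta_{\rm r}(M|P)-\tau$ for every integer $M\ge1$.

*Proof:* Let $p$ have $K_0$ entries, and take an integer $L_1\ge K_0/\tau^5$. Put

$$q=p\times U_{L_1},\qquad K=K_0L_1,\qquad L=L_0L_1,\qquad\zeta=0.$$

Let $G=\prod_{\nu=1}^K\mathbb Z_\nu$ and $h=(h_1,\dots,h_K)$, where $h_\nu$ attains $\Delta(\nu|q)$ and $h_K$ is a bijection. We choose $r$ last.

(a) Let $\nu=L_1\mu$. If $\nu\le K$, take as the key $C$ together with the $\mathbb Z_\nu$ component of $T$. By (6), its distance is $\Delta(\nu|q)$. If $\nu>K$, use the $\mathbb Z_K$ component, embedded in a set of size $\nu$. This again gives $\Delta(\nu|q)$, since injective maps are optimal. Finally, $\Delta(L_1\mu|q)\le\Delta(\mu|p)$, because the uniform factor can be kept as part of the key.

(b) If $M\le4\tau^2L$, then $\Delta_{\rm r}(M|P)\le\tau$ by (3), and there is nothing to prove. Otherwise $a:=L_0/M<1/(4\tau^2L_1)$, so that $a\le1$ and $Ka^2\le\tau/2$.

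Fix $f$, and define

$$\mathcal L_s(v)=\{(y,t):f(v,y,t)=s\},$$

$$N_k=\#\big\{y:\big(y,\Omega_k(\pi_{V_kW}(y))\big)\in\mathcal L_s(V_k)\big\}.$$

Then $P_{S|Z}(s|Z)=L_0^{-1}\sum_kq_kN_k$. Taking $s$ uniform and independent of $Z$, we obtain from (1)

$$
1-d(f|P)=\mathbb E\,g\Big(\sum_kq_kN_k\Big). \tag{7}
$$

We change the law of $Z$ in (7) twice. First, draw the $V_k$ independently given $W$. Since $0\le g\le1$, this changes the expectation by at most $K^25^{-r}$.

Second, make the $\Omega_k$ independent. The count $N_k$ depends on $\Omega_k$ only through its restriction to

$$\mathcal D_k=\{\pi_{V_kW}(y):(y,t)\in\mathcal L_s(V_k)\}.$$

If these sets are pairwise disjoint, the conditional law of $(N_k)_k$ given $(s,W,V_1,\dots,V_K)$ is unchanged. For every $v$, the mean of $|\mathcal L_s(v)|$ over $s$ is $a|G|\le|G|$. Apply Markov's inequality to the lists longer than $\Lambda$, and Lemma 1(b) to the others. The sets then fail to be disjoint with probability at most $K|G|/\Lambda+K^2\Lambda^2\delta$.

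Since $K$ and $G$ do not depend on $r$, we can choose $\Lambda$ and then $r$ so that the two changes cost at most $\tau/2$ in total.

After the changes, the $N_k$ are i.i.d. given $(s,W)$. Their conditional mean has average $a$, because each count sums to $L_0$ over $s$. Lemma 2 and Jensen's inequality give

$$1-d(f|P)\le\Psi(a)+\tau/2.$$

For a uniformly random function, (7) holds with independent binomial counts with parameters $(L_0,a/L_0)$. Such a count equals $0$ with probability at least $1-a$, and equals $1$ with probability at least $a(1-a)$. It is therefore within variational distance $a^2$ of a Bernoulli variable with mean $a$. Hence

$$1-\Delta_{\rm r}(M|P)\ge\Psi(a)-Ka^2\ge\Psi(a)-\tau/2.$$

Combining the last two displays proves (b). ∎

Suppose that $\mu$ and the entries of $p$ are integer powers of two. Give each entry of size at least $1/\mu$ its own bin, and pack the others in decreasing order without overflow. This attains (4), so in case (a) the min-entropy upper bound is met exactly at these key sizes.

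For flat sources, Theorem 1 yields an exact threshold. Let $N_\lambda$ be Poisson with mean $\lambda>0$, and put

$$\varphi(\lambda)=\mathbb E\,(1-N_\lambda/\lambda)_+=e^{-\lambda}\frac{\lambda^{\lfloor\lambda\rfloor}}{\lfloor\lambda\rfloor!}.$$

This function is continuous and decreases strictly from $1$ to $0$. Define

$$\lambda_\varepsilon=\varphi^{-1}(\varepsilon),\qquad\mathrm{gap}(\varepsilon)=\log\frac{\lambda_\varepsilon}{1-\varepsilon}.$$

By Stirling's formula, $\mathrm{gap}(\varepsilon)=\log\frac1{2\pi\varepsilon^2}+o(1)$ as $\varepsilon\to0$.

**Corollary 1.** Fix $0<\varepsilon<1$. Every flat source with conditional entropy $H$ satisfies

$$H-\log\lambda_\varepsilon-o(1)\le\ell(P,\varepsilon)\le H-\log(1-\varepsilon),$$

where $o(1)\to0$ as $H\to\infty$. Unless P = NP, no polynomial-time algorithm encloses $\ell(P,\varepsilon)$, for all flat sources, in an interval of a fixed length smaller than $\mathrm{gap}(\varepsilon)$.

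*Proof:* For profile $U_L$, the Poisson approximation of the binomial distribution gives

$$|\Delta_{\rm r}(M|P)-\varphi(L/M)|\le L/M^2.$$

Taking $M=\lfloor L/\lambda\rfloor$ with any fixed $\lambda>\lambda_\varepsilon$ proves the lower bound. The upper bound is (5).

Now fix $\lambda<\lambda_\varepsilon$, and apply Theorem 1 to a point mass $p$ with $\tau$ small and $L$ large. In case (a), there is a perfect key of size $L$. Embedding it in a larger alphabet gives $\ell=\log\lfloor L/(1-\varepsilon)\rfloor$. In case (b), every $M\ge L/\lambda$ has

$$\Delta(M|P)\ge\varphi(\lambda)-\lambda^2/L-\tau>\varepsilon,$$

so $\ell\le\log(L/\lambda)$. The difference approaches $\mathrm{gap}(\varepsilon)$ as $\lambda\uparrow\lambda_\varepsilon$ and $L\to\infty$. ∎

## V. Hardness of the Security Exponent

In this section, $K$ is prime, $q=U_K$, $G=\mathbb F_K$, $h$ is a bijection, and $\zeta>0$. The source is flat with $H=\log(KL_0)$.

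### A. Decomposition of Eve's Information

Let $\Xi$ be the probability space of triples $\xi=(w,v,\omega)$, where $(w,v)$ is distributed as $(W,V)$ and $\omega:\mathcal A\to G$ is an independent uniform function. Each triple $(W,V_k,\Omega_k)$ has this law.

Let $\mathbb E_v$ and $\mathbb E_\omega$ average out $v$ and $\omega$, respectively, keeping the other two variables fixed. They are commuting orthogonal projections on $L^2(\Xi)$. We use the Hoeffding-type decomposition $1=\Pi_0+\Pi_1+\Pi_2$ with

$$\Pi_0=\mathbb E_v\mathbb E_\omega,\qquad\Pi_1=\mathbb E_v(1-\mathbb E_\omega),\qquad\Pi_2=1-\mathbb E_v.$$

Eve's observation acts on a function $\phi:\Xi\to\mathbb R$ by

$$(\mathsf A\phi)(Z)=\frac1K\sum_k\phi(W,V_k,\Omega_k).$$

**Lemma 3.** For every $\phi$,

$$\|\Pi_0\phi\|_1\le\|\mathsf A\phi\|_1,\qquad
\|\Pi_1\phi\|_1\le\frac{\sqrt{8K}}\zeta\|\mathsf A\phi\|_1,\qquad
\|\Pi_2\phi\|_1\le\sqrt{8K}\,\|\mathsf A\phi\|_1.$$

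*Proof:* See Appendix C.

Thus only the component $\Pi_1$ can be hidden from Eve beyond the square-root cancellation. The next lemma exploits the fact that, for a negative graph, it cannot be used on many letters at once.

### B. Converse for Every Function

Let $P^m\times U_N$ be the source in which Alice also holds an independent uniform variable on $N$ points, unknown to Eve.

**Lemma 4.** Fix $K$ and $\zeta$. For all sufficiently large $r$, every negative graph, all $m,N\ge1$ and all $M\ge4NL_0^m$,

$$\Delta(M|P^m\times U_N)\ge\tfrac16\big(17\sqrt K\big)^{-m}.$$

*Proof:* Fix $f$, and let $d$ be its distance. We may assume $M\le2N(KL_0)^m$, since otherwise $d\ge1/2$ by (4). Define $\kappa>0$ by $\zeta^{-\kappa}=2$, and put $\Lambda=(40K^2)^m$. Take $r$ so large that

$$
120K^2\sqrt{2K}\,\delta^{\kappa/2}\le1/8. \tag{8}
$$

Norms and inner products below are on $\Xi^m\times\mathcal S$, with the counting measure on $\mathcal S$.

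*Step 1: A test function.* For a tuple $\mathbf v$ of length $m$, let

$$\mathcal L_s(\mathbf v)=\{(\mathbf y,\mathbf t,u):f(\mathbf v,\mathbf y,\mathbf t,u)=s\},$$

where $u$ is the value of the extra uniform variable. Define

$$
Q(\boldsymbol\xi,s)=\frac1{NL_0^m}\sum_{(\mathbf y,\mathbf t,u)\in\mathcal L_s(\mathbf v)}\ \prod_{i=1}^m\mathbf 1\big[\omega_i(\pi_{v_iw_i}(y_i))=t_i\big]. \tag{9}
$$

This is the distribution of the key when the indices $I$ of all $m$ letters are revealed, and $\boldsymbol\xi$ is the selected tuple of triples. With $\Phi=Q-1/M$, we therefore have

$$\|\mathsf A^{\otimes m}\Phi\|_1=2d.$$

Let $\psi=\mathbf 1[Q>0]$. For each $\boldsymbol\xi$, at most $NL_0^m$ keys have $Q>0$. Hence

$$
\langle\psi,\Phi\rangle\ge\tfrac34,\qquad\|\psi\|_2^2\le NL_0^m. \tag{10}
$$

Expand $\Phi=\sum_{\mathbf j}\Pi_{\mathbf j}\Phi$ over $\mathbf j\in\{0,1,2\}^m$, where $\Pi_{\mathbf j}=\Pi_{j_1}\otimes\dots\otimes\Pi_{j_m}$. Write $J=\{i:j_i=1\}$.

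*Step 2: Terms with $|J|\le\kappa m$.* Apply Lemma 3 to one coordinate at a time, fixing the other variables and then integrating over them. This gives

$$\|\Pi_{\mathbf j}\Phi\|_1\le(8K)^{m/2}\zeta^{-|J|}\cdot2d.$$

There are at most $3^m$ such terms, $\zeta^{-|J|}\le2^m$, and $6\sqrt8<17$. Their total contribution to $\langle\psi,\Phi\rangle$ is therefore at most

$$
2\big(17\sqrt K\big)^md. \tag{11}
$$

In every remaining term, $J$ is nonempty, so $\Pi_{\mathbf j}\Phi=\Pi_{\mathbf j}Q$. Call $(s,\mathbf v)$ *heavy* if $|\mathcal L_s(\mathbf v)|>\Lambda$, and *light* otherwise. Split $Q=Q_{\rm h}+Q_{\rm l}$ accordingly.

*Step 3: The heavy part.* The norm $\|Q_{\rm h}\|_1$ is the probability that the actual key and Alice's actual $\mathbf v$ form a heavy pair. For each $\mathbf v$, the lists partition a set of size $N(KL_0)^m$, so at most $N(KL_0)^m/\Lambda$ keys are heavy.

Eve knows $K^m$ candidates for $\mathbf v$. The keys that are heavy for some candidate form a set that depends only on her observation and occupies at most a fraction $K^{2m}/\Lambda$ of $\mathcal S$. By the definition of $d$,

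$$\|Q_{\rm h}\|_1\le d+K^{2m}/\Lambda.$$

The operators $\Pi_0,\Pi_1,\Pi_2$ have norms at most $1,2,2$ on $L^1$. Thus

$$
\sum_{\mathbf j}\|\Pi_{\mathbf j}Q_{\rm h}\|_1\le5^m\big(d+K^{2m}/\Lambda\big)\le5^md+\tfrac18. \tag{12}
$$

*Step 4: The light part.* Suppose $|J|>\kappa m$. A superscript $J$ means that an operator is applied to every coordinate in $J$. Put $\tilde Q=(1-\mathbb E_\omega)^JQ_{\rm l}$. Since the factors of $\Pi_{\mathbf j}$ are commuting orthogonal projections,

$$
\|\Pi_{\mathbf j}Q_{\rm l}\|_2^2\le\|\mathbb E_v^J\tilde Q\|_2^2
=\sum_s\mathbb E\big[\tilde Q(\mathbf w,\mathbf v,\boldsymbol\omega,s)\,\tilde Q(\mathbf w,\mathbf v',\boldsymbol\omega,s)\big].
$$

Here $v_i'=v_i$ for $i\notin J$, and $v_i'$ is an independent uniform neighbor of $w_i$ for $i\in J$.

On light pairs, $\tilde Q$ is given by (9) with $1/K$ subtracted from each indicator with $i\in J$. On heavy pairs, it is zero. Expand the product over two list entries, and average over $\boldsymbol\omega$. Distinct values of $\omega_i$ are independent, so a pair of entries contributes zero unless

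$$\pi_{v_iw_i}(y_i)=\pi_{v_i'w_i}(y_i')\quad\text{for all }i\in J.$$

Otherwise it contributes at most $(NL_0^m)^{-2}$ in absolute value. Fix $s$ and $(w_i,v_i)_{i\notin J}$, and apply Lemma 1(b) to the $\mathbf y_J$ components of the light lists. We obtain

$$\|\Pi_{\mathbf j}Q_{\rm l}\|_2^2\le\frac{M\Lambda^2\delta^{\kappa m}}{(NL_0^m)^2}.$$

The Cauchy–Schwarz inequality, (10), the bound $M\le2N(KL_0)^m$ and (8) now give

$$
\sum_{\mathbf j:\,|J|>\kappa m}|\langle\psi,\Pi_{\mathbf j}Q_{\rm l}\rangle|
\le3^m\sqrt{2K^m}\,\Lambda\,\delta^{\kappa m/2}\le\tfrac18. \tag{13}
$$

Combining (10)–(13), we have

$$\tfrac34\le2\big(17\sqrt K\big)^md+5^md+\tfrac14\le3\big(17\sqrt K\big)^md+\tfrac14,$$

which proves the lemma. ∎

### C. Main Result

**Theorem 2.** For every $0<\tau<1$, there are constants $H\ge2/\tau$ and $c_\tau$, and a polynomial-time map from 5-regular graphs $\Gamma$ to flat sources $P$ with $H(X|Z)=H$, with the following properties.

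(a) If $\Gamma$ is positive, then for every $n\ge1$,

$$\ell(P^n,e^{-n/\tau})\ge n(H-\tau).$$

(b) If $\Gamma$ is negative, then for every $n\ge1$ and every $e^{-n/\tau}\le\varepsilon\le1/2$,

$$\ell(P^n,\varepsilon)\le nH-(2-\tau)\log\frac1\varepsilon+c_\tau.$$

*Proof:* We choose the constants in the following order.

1. Take a prime $K$ with $\log K\ge2/\tau$ and $\rho:=\log K/\log(17\sqrt K)\ge2-\tau$.
2. Take $\beta\in(0,1/2]$ with $H_{\rm b}(\beta)+\beta\log K\le\tau$, where $H_{\rm b}$ is the binary entropy.
3. Take a rational $\zeta>0$ with $2\zeta^\beta\le e^{-1/\tau}$.
4. Take $r$ as in Lemma 4.

(a) We use a linear resilient function [20]. By the Gilbert–Varshamov bound, there is a linear code of length $n$ over $\mathbb F_K$ with minimum distance greater than $\beta n$ and at least $K^ne^{-n\tau}$ codewords. Let $D$ be a generator matrix. The key is

$$\big(C_1,\dots,C_n,\ D(T_1,\dots,T_n)^{\mathsf T}\big),$$

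and its length is at least $n(H-\tau)$.

By (6), $(C_1,\dots,C_n)$ is uniform given Eve's observation. Given both, the $T_i$ are independent, and $T_i$ is uniform whenever $B_i=0$. If at most $\beta n$ letters have $B_i=1$, the columns of $D$ at the remaining letters have full row rank, and the key is exactly uniform. The distance is therefore at most

$$\Pr\Big[\sum_iB_i>\beta n\Big]\le2^n\zeta^{\beta n}\le e^{-n/\tau}.$$

(b) Let $1\le m\le n$, and condition on Eve's observations of the last $n-m$ letters. Alice's last $n-m$ letters are then uniform on $N=(KL_0)^{n-m}$ points, independently of the first $m$ letters. Applying Lemma 4 to each conditional source and averaging, we get

$$
\Delta(M|P^n)\ge\tfrac16\big(17\sqrt K\big)^{-m}\quad\text{whenever }M\ge4e^{nH}K^{-m}. \tag{14}
$$

Let $m$ be the largest integer with $\frac16(17\sqrt K)^{-m}>\varepsilon$. Then $m\le n$, and

$$m\ge\frac{\log(1/(6\varepsilon))}{\log(17\sqrt K)}-1.$$

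We have $\ell(P^n,\varepsilon)\le nH-m\log K+\log4$. This follows from (14) if $m\ge1$, and from (5) if $m\le0$. Since $2-\tau\le\rho<2$, the claim follows with $c_\tau=\log(144K)$. ∎

**Corollary 2.** In Theorem 2, a positive graph gives $E(H-\tau|P)\ge1/\tau$, whereas a negative graph gives

$$\frac{H-R}2\le E(R|P)\le\frac{H-R}{2-\tau}\qquad\text{for }H-1/\tau\le R<H.$$

Consequently, $E(R|P)$ is NP-hard to approximate within any constant factor or any additive constant, even for flat sources at rates arbitrarily close to $H(X|Z)$.

*Proof:* The two lower bounds follow from Theorem 2(a) and (5). For the upper bound, put $\varepsilon=e^{-nE'}$ in Theorem 2(b), where $(H-R)/(2-\tau)<E'\le1/\tau$. Then $\ell(P^n,\varepsilon)<nR$ for large $n$. At $R=H-\tau$, the exponent is thus either at least $1/\tau$ or at most $\tau$. ∎

**Remark 1.** The inapproximability does not rely on zeros in the table. Restrict the alphabets to the supports, and let $P'=(1-\nu)P+\nu P_X\times P_Z$ for a small rational $\nu>0$. This applies to $Z$ a channel that preserves $P_Z$ and whose inverse has $\ell^1$ norm at most $(1+\nu)/(1-\nu)$. Hence

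$$E(R|P)\le E(R|P')\le E(R|P)+\log\frac{1+\nu}{1-\nu}.$$

**Remark 2.** The theorems also give an unconditional separation. Three disjoint copies of the complete bipartite graph $K_{5,5}$ form a positive graph, and five disjoint copies of the complete graph $K_6$ form a negative graph. Both have 30 vertices. The two resulting tables differ only by relabeling $z$ and permuting the entries for each $z$. Therefore all entropies in (2), and the bound (4), coincide for the two sources at every block length, although one satisfies (a) and the other satisfies (b).

## VI. Numerical Calculation

We evaluate Corollary 1 using $\varphi(1)=1/e$ and $\varphi(\lambda)=(2\pi\lambda)^{-1/2}(1+O(1/\lambda))$.

| $\varepsilon$ | $1/e$ | $10^{-3}$ | $10^{-6}$ | $10^{-10}$ |
|---|---|---|---|---|
| $\mathrm{gap}(\varepsilon)$ in bits | 0.66 | 17.3 | 37.2 | 63.8 |

At $\varepsilon=1/e$, the threshold is $\log\frac e{e-1}$, which reflects the familiar constant of maximum coverage [10].

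At $\varepsilon=10^{-10}$, the value used in [2], the two sides of (5) are about 65.9 bits apart. Unless P = NP, about 63.8 of these bits cannot be removed, in the worst case over flat sources, by any bounds computable in polynomial time. The remaining 2.1 bits are $1+\log(\pi/2)$ nats. They come from the rounding term in (2) and the constant in the leftover hash lemma.

## VII. Conclusions

We have shown that the gap between the hashing bounds and the min-entropy upper bound is NP-hard to close. For flat sources, the one-shot threshold is exact. In the i.i.d. setting, it is NP-hard even to tell whether the exponential bound is nearly optimal or is off by an arbitrarily large factor.

These are worst-case statements with growing alphabets, and they do not restrict what can be proved for a fixed source such as the binary symmetric one. It remains open here whether Theorem 2(a) can hold with zero error, and whether an analogue of Theorem 2 holds for non-flat sources above the critical rate.

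## Appendix

### A. Proof of Lemma 1

(a) Fix a proper coloring $\chi$, and let $\mathcal C=S_3^r$ act on colors coordinatewise. The group $S_3$ acts simply transitively on ordered pairs of distinct colors. Hence there is a unique $\gamma_v(y)\in\mathcal C$ that carries the colors $\chi(v)$ to $y$, and $\gamma_v$ is a bijection. The claim holds with $\alpha_w(\gamma)=\gamma\chi(w)$.

(b) Fix one position in each list. The first prover answers with the entry of $\mathcal L(\mathbf V)$ at the first position. The second prover samples $\mathbf V'$ privately from $\mathbf W$, and answers with the projection of the entry of $\mathcal L(\mathbf V')$ at the second position. A missing entry is replaced arbitrarily.

This is a strategy for the game with $rj$ in place of $r$. Hence both entries exist and agree with probability at most $e^{-crj}=\delta^j$. Summing over at most $\Lambda^2$ pairs of positions proves the claim. ∎

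### B. Proof of Lemma 2

On $[0,1]$, $\Psi''$ is a sum of expected mixed second differences of $g(\sum_kq_kb_k)$. These are nonpositive because $g$ is concave. Moreover, $\Psi$ is nondecreasing, and it equals $1$ on $[1,\infty)$ because $a\le1$. Hence $\Psi$ is concave, and the inequality is trivial for $\lambda\ge1$.

Let $\lambda\le1$. A concave function $\phi$ satisfies $\phi(N)\le\phi(0)+N(\phi(1)-\phi(0))$ at every integer $N\ge0$. Thus replacing the $N_k$ by Bernoulli variables with mean $\lambda$, one at a time, never decreases the expectation. ∎

### C. Proof of Lemma 3

The first inequality follows from $\Pi_0\phi=\mathbb E[\mathsf A\phi\,|\,W]$.

Suppose that the joint law of $D_1,\dots,D_K$ is invariant under all sign changes. Khintchine's inequality with the optimal constant [19] and the Cauchy–Schwarz inequality give

$$
\mathbb E\Big|\sum_kD_k\Big|\ge\mathbb E\Big(\frac12\sum_kD_k^2\Big)^{1/2}\ge\frac1{\sqrt{2K}}\sum_k\mathbb E|D_k|. \tag{15}
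$$

For $\Pi_2$, extend $V_1,\dots,V_K$ to $2K$ distinct uniform neighbors by adding $V_1',\dots,V_K'$. Put

$$D_k=\phi(W,V_k,\Omega_k)-\phi(W,V_k',\Omega_k).$$

Exchanging $V_k$ and $V_k'$ shows the sign invariance. The triangle inequality gives $\mathbb E|\sum_kD_k|\le2K\|\mathsf A\phi\|_1$.

Replacing $V_k'$ by an independent uniform neighbor cannot increase $\mathbb E|D_k|$, since equal neighbors contribute zero. Jensen's inequality then gives $\mathbb E|D_k|\ge\|\Pi_2\phi\|_1$. Substituting into (15) proves the third inequality.

For $\Pi_1$, condition on $B=1$. Take independent copies $\Omega_k'$, and put

$$D_k=\phi(W,V_k,\Omega_k)-\phi(W,V_k,\Omega_k').$$

Sign invariance holds because the $2K$ functions are i.i.d. Under this conditioning,

$$\mathbb E\Big|\sum_kD_k\Big|\le\frac{2K}\zeta\|\mathsf A\phi\|_1,\qquad
\mathbb E|D_k|\ge\|(1-\mathbb E_\omega)\phi\|_1\ge\|\Pi_1\phi\|_1.$$

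Substituting into (15) proves the second inequality. ∎

## References

[1] C. H. Bennett, G. Brassard, C. Crépeau, and U. M. Maurer, "Generalized privacy amplification," *IEEE Trans. Inf. Theory*, vol. 41, 1995.

[2] S. Watanabe and M. Hayashi, "Non-asymptotic analysis of privacy amplification via Rényi entropy and inf-spectral entropy," arXiv:1211.5252.

[3] R. Renner and S. Wolf, "Simple and tight bounds for information reconciliation and privacy amplification," in *Proc. ASIACRYPT*, 2005.

[4] M. Hayashi, "Tight exponential analysis of universally composable privacy amplification and its applications," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[5] M. Hayashi, "Semi-finite length analysis for information theoretic tasks," arXiv:1811.00262.

[6] B. Regula and M. Tomamichel, "Rethinking quantum smooth entropies: Tight one-shot analysis of quantum privacy amplification," arXiv:2603.04493.

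[7] B. Regula and H.-C. Cheng, "Sharp one-shot bounds and optimal exponents of universal randomness extraction," arXiv:2611.33270.

[8] J. Radhakrishnan and A. Ta-Shma, "Bounds for dispersers, extractors, and depth-two superconcentrators," *SIAM J. Discrete Math.*, vol. 13, 2000.

[9] S. Watanabe, "Expurgation exponent of leaked information in privacy amplification for binary sources," arXiv:1208.3017.

[10] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, vol. 45, 1998.

[11] U. Feige, M. M. Halldórsson, G. Kortsarz, and A. Srinivasan, "Approximating the domatic number," *SIAM J. Comput.*, vol. 32, 2002.

[12] S. Khot, R. J. Lipton, E. Markakis, and A. Mehta, "Inapproximability results for combinatorial auctions with submodular utility functions," *Algorithmica*, vol. 52, 2008.

[13] S. Barman, O. Fawzi, and P. Fermé, "Tight approximation guarantees for concave coverage problems," arXiv:2010.00970.

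[14] M. Charikar, A. Newman, and A. Nikolov, "Tight hardness results for minimizing discrepancy," in *Proc. SODA*, 2011.

[15] S. Barman and O. Fawzi, "Algorithmic aspects of optimal channel coding," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[16] R. Bruno and U. Vaccaro, "The information bottleneck and the privacy funnel are NP-hard," arXiv:2610.22272.

[17] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, vol. 27, 1998.

[18] J. Chuzhoy, D. H. K. Kim, and R. Nimavat, "Almost polynomial hardness of node-disjoint paths in grids," arXiv:1711.01980.

[19] S. J. Szarek, "On the best constants in the Khinchin inequality," *Studia Math.*, vol. 58, 1976.

[20] B. Chor, O. Goldreich, J. Håstad, J. Friedman, S. Rudich, and R. Smolensky, "The bit extraction problem or t-resilient functions," in *Proc. FOCS*, 1985.
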